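# Learning Local Clauses of Unbounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that nonrecursive clauses of constant locality are pac-learnable when the background predicates have constant arity. His algorithm is exponential in both constants. We replace them with two weaker restrictions, called "dimension" and "spread", and show that clauses of constant spread are learnable in polynomial time over databases of constant dimension, whatever their locality and arity. The dimension of a database is at most logarithmic in its size. Hence local clauses, and also constant-depth determinate clauses, are learnable in quasi-polynomial time over *every* database. The learner has one-sided error, and for such learners we give matching lower bounds that need no complexity assumption. Its hypotheses are not local clauses, and we show that this is unavoidable unless NP = RP.

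## Introduction

Two positive results are central to the theory of learning a single clause from examples and an arbitrary background database. Džeroski, Muggleton and Russell [1992] established the pac-learnability of determinate clauses of constant depth. Cohen [1994] proved the same for the more expressive $k$-local clauses, in which at most $k$ literals are tied together by existential variables. Both results require background predicates of constant arity. Both algorithms list all candidate literals, so a single wide table in the database makes them exponential.

Later work has mostly found obstacles to generalization. Local clauses become hard with one recursive call [Cohen, 1995], and even path-shaped clauses cannot be learned efficiently if the hypothesis must be a clause [ten Cate *et al.*, 2024]. Unrestricted clauses have been classified over each *fixed* database [Idziak *et al.*, 2010; Chen and Valeriote, 2019], but there the arity is again constant, and the positive cases need special algebraic structure. For local clauses of unbounded arity we know of no earlier quasi-polynomial bound. Over two constants one can rewrite such a clause in conjunctive normal form, but the general method of Klivans and Servedio [2004] then takes time $2^{\tilde O(n^{1/3})}$ on examples of length $n$.

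This paper removes the arity assumption and weakens the locality assumption. We prove three kinds of results.

1. Polynomial time suffices when the database has constant *dimension* and the clause has constant *spread*. These conditions follow from Cohen's, but they allow arbitrarily wide predicates and arbitrarily long locales.
2. Over any database of $n_b$ facts, $k$-local clauses are learnable in time $N^{O(k\log n_b)}$, where $N$ is the input size. Determinate clauses of depth $d$ are learnable in time $N^{O(\log^{d+1}n_b)}$.
3. For learners with one-sided error, these exponents are optimal. Bounded spread is necessary for polynomial time, and so is bounded dimension when the set of constants is fixed.

In one respect our conclusion is weaker than Cohen's: the hypothesis is a system of equations rather than a local clause. Theorem 13 shows that a change of representation is necessary.

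The tools come from several sources. The dimension is that of Daniely and Shalev-Shwartz [2014], applied to the tables of the database instead of to a hypothesis class. Its connection with low-degree polynomials is due to Hanneke, Meng, Moran and Shaeiri [2026]. Constraints have been encoded by polynomials in order to sparsify constraint satisfaction problems [Jansen and Pieterse, 2019; Chen *et al.*, 2020], and learning by taking the span of the positive examples is classical [Helmbold *et al.*, 1992]. Our contribution is a bound on the degree of a clause that is independent of its arity and length, together with the resulting learning theorems and their converses.

## Formal Preliminaries

### Models of Learning

In the model of Valiant [1984], a learner receives labeled examples drawn independently from an unknown distribution. With probability at least $1-\delta$ it must produce a hypothesis of error at most $\epsilon$. We speak of *pac-learning* if the hypothesis must belong to the target language. We speak of *pac-prediction* if it may be any program that can be evaluated within the stated time bound. Factors polynomial in $1/\epsilon$ and $1/\delta$ are left out of time bounds.

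An *on-line* learner sees examples in an arbitrary order and guesses each label before being told it. The learner is *one-sided* if, for every target in the language, it never guesses "+" on a negative example. Cohen [1994] observes that his algorithm is of this kind.

### Clauses and Databases

A *database* $DB$ is a finite set of ground facts. The *table* of a predicate is the set of argument tuples of its facts. A *literal* is a predicate symbol applied to variables, which need not be distinct. A *clause* $A\leftarrow B_1,\dots,B_l$ *accepts* a fact $e$ if some substitution $\theta$ has $A\theta=e$ and $B_i\theta\in DB$ for all $i$.

The examples are facts of arity $n_e$ with a common predicate that does not occur in $DB$. All constants come from a known set $\Sigma$ of size $q\ge2$, so we identify an example with a tuple in $\Sigma^{n_e}$.[^1] We write $n_b\geq 2$ for the number of facts in $DB$ and $n_t$ for the number of literals in the target. We let $N$ be the sum of $n_e$, $q$ and the number of symbols in $DB$. Logarithms are to base two.

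Learners are *uniform*: one algorithm receives $DB$ as input and must work for all databases in a given family. A one-sided learner is *efficient* if its number of mistakes and its time per example are polynomial in $N$ and $n_t$.

[^1]: These conventions lose nothing. Examples that already belong to $DB$ can be answered by lookup. Constants outside $DB$ can be merged into one, provided the equalities between pairs of positions in the original example are added to the features used in the proof of Theorem 1.

### Determinate and Local Clauses

We use determinacy as in Muggleton and Feng [1992]. The *inputs* of a body literal are its variables that occur in the head or in an earlier literal. Its other variables are *outputs*. A clause is *determinate* if, whenever the head is matched to an example and the earlier literals are satisfied, at most one binding of the outputs satisfies the next literal. Head variables have *depth* zero. An output has depth one more than the deepest input of its literal, or depth one if there are no inputs.

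To treat determinacy and locality together, we write a clause as

$$A\leftarrow P_1,\dots,P_m,\;B_1,\dots,B_l,$$

where $A\leftarrow P_1,\dots,P_m$ is determinate. We call $P_1,\dots,P_m$ the *prefix*. It may be empty, and its depth is the largest depth of its variables. Variables of the head and prefix are *bound*, and the rest are *free*.

Join two of the $B_i$ if they share a free variable. The connected components are the *locales*. In particular, a $B_i$ without free variables is a locale by itself.

For $k\ge1$, a clause is *$(d,k)$-local* if it can be written with a prefix of depth at most $d$ and locales of at most $k$ literals. Cohen's $k$-local clauses are the $(0,k)$-local ones. Every determinate clause of depth $d$ is $(d,1)$-local.

## The Dimension and Spread Constraints

Our first restriction concerns the database. For a relation $R\subseteq\Sigma^I$ and $J\subseteq I$, let $R|_J$ be the projection of $R$ onto $J$. A nonempty set $Q\subseteq\Sigma^J$ is a *pseudo-cube* if, for every $y\in Q$ and $j\in J$, some $y'\in Q$ differs from $y$ in coordinate $j$ only. Following Daniely and Shalev-Shwartz [2014], $\dim R$ is the largest $|J|$ such that $R|_J$ contains a pseudo-cube. We put $\dim\emptyset=0$. Taking a subset or a projection cannot increase the dimension.

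The *dimension of a database* is the largest dimension of its tables. Informally, it counts the arguments of a predicate that can be varied independently. It is at most the arity, and it can be much smaller. Lemma 3 shows that it never exceeds $\log n_b$, and that a table has dimension at most $a$ if each row has at most $a$ entries other than a fixed "null" constant. For instance, the table $\mathit{one}_w$, which consists of the $w$ unit vectors in $\{0,1\}^w$, has dimension at most one.

Our second restriction concerns the clause. The *$b$-spread* of a locale is the largest size of a set $S$ of its bound variables such that no literal of the locale contains more than $b$ members of $S$. If some $k$ literals of a locale together contain all of its bound variables, then its $b$-spread is at most $kb$. This holds in particular for a locale of at most $k$ literals.

Each of the following clauses has a single locale, and the $Z$'s are free.

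$$
\begin{aligned}
\mathit{linked}(X,Y)&\leftarrow \mathit{edge}(X,Z_1),\mathit{edge}(Z_1,Z_2),\dots,\mathit{edge}(Z_w,Y).\\
\mathit{flagged}(X_1,\dots,X_w)&\leftarrow \mathit{record}(X_1,\dots,X_w,Z_0),\mathit{paid}(Z_0,Z_1),\dots,\mathit{paid}(Z_w,Z_0).\\
\mathit{shared}(X_1,\dots,X_w)&\leftarrow p_1(Z,X_1),\dots,p_w(Z,X_w).
\end{aligned}
$$

All three have locality at least $w$. The first has $b$-spread at most two, and the second has $b$-spread at most $b$. The third has $b$-spread $w$ for every $b\geq1$.

We write $\mathrm{NARROW}(a,d,s)$ for the language of clauses that can be written with a prefix of depth at most $d$ and locales of $a$-spread at most $s$. It contains all $(d,k)$-local clauses when $s\ge ka$.

## Formal Results

### Learnability of Narrow Clauses

The main result is as follows.

**Theorem 1** *Let $s\ge a\ge1$ and $d\ge0$ be integers, and put*

$$r=(s+1)a^d,\qquad p=(n_eq+1)^r .$$

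*There is a single one-sided algorithm that, given $\Sigma$, $n_e$ and $r$, learns every clause in $\mathrm{NARROW}(a,d,s)$ over every database of dimension at most $a$. It makes at most $p$ mistakes and spends time polynomial in $p$ on each example. It also pac-predicts these clauses from $\lceil(p^2+\ln\frac1\delta)/\epsilon\rceil$ examples.*

**Corollary 2** *For fixed $d$ and $k$, the $(d,k)$-local clauses are pac-predictable, and learnable on-line with one-sided error,*

*(a) in polynomial time over the databases of any fixed dimension, and*

*(b) in time $N^{O(k\log^{d+1}n_b)}$ over all databases.*

*Neither part restricts the arity.*

The table $\mathit{one}_w$ shows why listing short constraints cannot prove this. The zero vector is not in the table, yet any $w-1$ of its entries agree with some row. What does exclude it is the equation $x_1+\dots+x_w=1$. This equation is long but has low degree, and low-degree equations can be found by linear algebra. We will show that every negative example of a narrow clause is excluded in this way. Figure 1 gives an example.

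---

**The target.** The table *pos* pairs the $i$-th unit vector with the constant $i$, and *allowed* is any binary table. The first literal is the prefix.

$$\mathit{ok}(X_1,\dots,X_w,Y)\leftarrow \mathit{pos}(X_1,\dots,X_w,V),\ \mathit{allowed}(V,Y).$$

**Step 1: express the outputs of the prefix.** Wherever the prefix succeeds, $[V=i]$ equals $[X_i=1]$.

**Step 2: exclude the examples that fail in the prefix.**

| Reason for failure | Separating function (mod 2) |
|---|---|
| $X_i=c$ with $c\notin\{0,1\}$ | $[X_i=c]$ |
| $X_i=X_j=1$ with $i\ne j$ | $[X_i=1]\,[X_j=1]$ |
| every $X_i$ is $0$ | $1+[X_1=1]+\dots+[X_w=1]$ |

**Step 3: exclude the examples that fail in a locale.** If $\mathit{allowed}(i,c)\notin DB$, use $[V=i]\,[Y=c]$. By Step 1 this becomes $[X_i=1]\,[Y=c]$.

Figure 1: Separating functions of degree at most two for a clause of arbitrary arity

---

**Proof of Theorem 1:** All functions in this proof take values in the two-element field $\mathbb F_2$. A *test* on $\Sigma^I$ is a function $[x_i=c]$, which is 1 if $x_i=c$ and 0 otherwise. A function has *degree at most $t$* if it is a sum of products of at most $t$ tests each. The empty product is 1.

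We begin with some elementary facts.

**Lemma 3** *Every projection of a pseudo-cube is a pseudo-cube. Moreover, for every relation $R\subseteq\Sigma^I$:*

*(a) $\dim R\le\log|R|$ if $R$ is nonempty;*

*(b) $\dim R\le a$ if each tuple has at most $a$ entries different from a fixed constant $c_0$;*

*(c) $\dim(R\cup\{x\})\le\dim R+1$ for every $x\in\Sigma^I$.*

**Proof of lemma:** Let $Q\subseteq\Sigma^J$ be a pseudo-cube. Two tuples that differ only at $j$ still differ only at $j$ in any projection that keeps $j$. This proves the first claim.

For $j\in J$, at least two constants occur in coordinate $j$ of $Q$. For each such constant $c$, the *slice* $\{y|_{J-\{j\}}:y\in Q,\ y_j=c\}$ is again a pseudo-cube. Induction gives $|Q|\ge2^{|J|}$, and hence (a). Repeatedly choosing a slice with $c\ne c_0$ gives a member of $Q$ with no entry $c_0$, and hence (b).

For (c), suppose $Q\subseteq(R\cup\{x\})|_J$ and $j\in J$. A slice with $c\neq x_j$ lies in $R|_{J-\{j\}}$, so $|J|-1\le\dim R$. ■

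The next lemma is a version over $\mathbb F_2$ of the spanning lemma of Hanneke *et al.* [2026]. The Boolean case goes back to Frankl and Pach [1983] and Smolensky [1997]. We include a short proof, in the manner of Frankl and Pach.

**Lemma 4** *Every function on a relation $R\subseteq\Sigma^I$ agrees on $R$ with a function of degree at most $\dim R$. For every $x\notin R$, some function of degree at most $\dim R+1$ is 0 on $R$ and 1 at $x$.*

**Proof of lemma:** Suppose that the functions of degree at most $\dim R$, restricted to $R$, form a proper subspace of $\mathbb F_2^R$. Then some nonzero $\mu\in\mathbb F_2^R$ satisfies $\sum_{z\in R}\mu(z)f(z)=0$ for all such functions $f$. For $J\subseteq I$ and $y\in\Sigma^J$, put

$$\mu_J(y)=\sum_{z\in R:\ z|_J=y}\mu(z).$$

The indicator of $z|_J=y$ is a product of $|J|$ tests, so $\mu_J=0$ whenever $|J|\le\dim R$. On the other hand $\mu_I\ne0$. Choose a minimal $J$ with $\mu_J\ne0$. Then $|J|>\dim R$.

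Let $Q=\{y:\mu_J(y)=1\}$, which is a nonempty subset of $R|_J$. Take $y\in Q$ and $j\in J$. By minimality $\mu_{J-\{j\}}=0$, so an even number of members of $Q$ agree with $y$ outside $j$. One of them is $y$, so there is another. Thus $Q$ is a pseudo-cube, which contradicts $|J|>\dim R$.

For the second claim, apply the first to $R\cup\{x\}$ and use Lemma 3(c). ■

Now fix a database of dimension at most $a$ and a target in $\mathrm{NARROW}(a,d,s)$. We deal first with its locales.

**Lemma 5** *Let $U$ be the set of bound variables of a locale. Let $R\subseteq\Sigma^U$ be the set of bindings of $U$ under which the locale can be satisfied. Then $\dim R\le s$.*

**Proof of lemma:** Let $Q\subseteq R|_S$ be a pseudo-cube, where $S\subseteq U$. Consider a literal $B$ of the locale, and let $S_B$ be the set of members of $S$ that occur in $B$. Choose one argument position of $B$ for each of them.

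Every tuple of $Q$ extends to a binding that satisfies $B$. Hence $Q|_{S_B}$ lies in the projection of the table of $B$ onto the chosen positions. By Lemma 3 it is a pseudo-cube, so $|S_B|\le a$. This holds for every $B$, so $|S|$ is at most the $a$-spread of the locale. ■

We turn to the prefix. Let $T_0$ be the set of examples that match the head. Let $T_i\subseteq T_{i-1}$ be the set of those for which $P_1,\dots,P_i$ can also be satisfied. By determinacy, each variable $V$ of $A,P_1,\dots,P_i$ has a unique value $V(x)$ for $x\in T_i$. For a set $U$ of such variables, $U(x)$ denotes the tuple of their values.

**Lemma 6** *Let $V$ be a variable of depth $j$ in $A,P_1,\dots,P_i$, and let $c\in\Sigma$. Some function $g_{V,c}$ on $\Sigma^{n_e}$ of degree at most $a^j$ equals $[V(x)=c]$ for all $x\in T_i$.*

**Proof of lemma:** We use induction on $i$. For a head variable, a single test suffices. Functions constructed at earlier stages remain valid because $T_i\subseteq T_{i-1}$.

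Let $V$ be an output of $P_i$, and let $U$ be the set of inputs of $P_i$. Suppose $x,x'\in T_i$ and $U(x)=U(x')$. The outputs that satisfy $P_i$ for $x'$ then also satisfy it for $x$, so determinacy gives $V(x)=V(x')$. Thus $[V(x)=c]$ is a function on the relation $\{U(x):x\in T_i\}$.

This relation lies in a projection of the table of $P_i$, so its dimension is at most $a$. By Lemma 4, on $T_i$ we can write $[V(x)=c]$ as a sum of products of at most $a$ factors $[W(x)=c']$, with $W\in U$. Each such $W$ has depth at most $j-1$. Replacing each factor by $g_{W,c'}$ gives a function of degree at most $a\cdot a^{j-1}$. ■

Combining these lemmas gives the property on which the learner relies.

**Lemma 7** *For every negative example $x$ there is a function $f$ of degree at most $r$ such that $f(x)=1$ and $f(z)=0$ for every positive example $z$.*

**Proof of lemma:** If $x\notin T_0$, then two positions $i,j$ of the head hold the same variable while $x_i\ne x_j$. Take $f(z)=[z_i=x_i][z_j=x_j]$, which has degree at most $2\le r$.

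Otherwise one of two cases holds.

- For some $i$, $x\in T_{i-1}-T_i$. Let $U$ be the set of inputs of $P_i$, and let $R$ be the set of bindings of $U$ under which $P_i$ can be satisfied. Then $R$ lies in a projection of a table, so $\dim R\le a\le s$.
- $x\in T_m$. Different locales share no free variables, so some locale cannot be satisfied under the bindings determined by $x$. Let $U$ and $R$ be as in Lemma 5 for this locale. Again $\dim R\le s$.

In both cases $U(x)\notin R$, while $U(z)\in R$ for every positive $z$. Lemma 4 gives a function $h$ on $\Sigma^U$ of degree at most $s+1$ that is 0 on $R$ and 1 at $U(x)$.

Replace each test $[W=c]$ in $h$ by $g_{W,c}$. By Lemma 6, these replacements are correct at $x$ and at every positive example. The resulting function has degree at most $(s+1)a^d=r$. ■

We can now describe the learner. Let $\phi(x)\in\mathbb F_2^p$ list the values at $x$ of all ordered products of $r$ factors, where each factor is 1 or one of the $n_eq$ tests. Every function of degree at most $r$ is a linear function of $\phi(x)$.

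The learner keeps a subspace $L\subseteq\mathbb F_2^p$, initially $\{0\}$. It guesses "+" exactly when $\phi(x)\in L$. After a positive example $x$, it replaces $L$ with the span of $L$ and $\phi(x)$. Gaussian elimination does this in time polynomial in $p$.

Let $x$ be negative. The linear function supplied by Lemma 7 vanishes on $L$ but not at $\phi(x)$, so $\phi(x)\notin L$. The learner is therefore one-sided. Each mistake raises the dimension of the vector space $L$, so there are at most $p$ mistakes.

Finally, after the learner has processed a random sample, its hypothesis is consistent with the whole sample. There are at most $2^{p^2}$ subspaces. With $M$ examples, the probability that some consistent subspace has error above $\epsilon$ is at most $2^{p^2}e^{-\epsilon M}$. This is below $\delta$ for the stated sample size. ■

**Proof of Corollary 2:** Take $s=ka$ in Theorem 1. In (a) the degree $r$ is then constant. In (b), Lemma 3(a) lets us take $a=\lfloor\log n_b\rfloor$. ■

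The proof also covers programs of $c$ nonrecursive narrow clauses, with $cr$ in place of $r$: multiply the $c$ separating functions of a negative example. In addition, the hypothesis can be returned as a logic program. It is a system of at most $p$ equations, so it can be written as one determinate clause over auxiliary predicates of arity at most three that compute tests, sums and products.

### The Expressive Power of Narrow Clauses

A database of arity $a$ has dimension at most $a$. The polynomial-time case of Theorem 1 therefore covers every language in Cohen's theorem. The next result shows that the added generality cannot be obtained by rewriting clauses into local form.

**Theorem 8** *Let $k$ and $a'$ be positive integers.*

*(a) Over some binary database of dimension one, some clause in $\mathrm{NARROW}(1,0,1)$ has no $k$-local equivalent.*

*(b) Some one-literal clause over a database of dimension one is not equivalent to any $k$-local clause over any database of arity at most $a'$.*

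*(c) Over some database, some determinate clause of depth one has no $k$-local equivalent.*

By (b), splitting wide tables into narrow ones does not reduce our result to Cohen's. By (c), his translation of determinate clauses into clauses of constant locality does not extend to unbounded arity. This is why the prefix needed separate treatment.

**Proof:** For (a), let $DB=\{\mathit{edge}(i,i+1):0\le i\le k\}$. The clause

$$h(X)\leftarrow \mathit{edge}(X,Z_1),\mathit{edge}(Z_1,Z_2),\dots,\mathit{edge}(Z_k,Z_{k+1})$$

accepts 0 and rejects 1. Suppose a $k$-local clause accepts 0. In a locale containing $X$, every variable is linked to $X$ by at most $k$ literals, so its value is at most $k$. Adding one to all these values satisfies the locale with $X=1$. Locales without $X$ are unaffected, so the clause also accepts 1.

For (b), take $w>ka'$ and the clause $h(X_1,\dots,X_w)\leftarrow \mathit{one}_w(X_1,\dots,X_w)$. Suppose a $k$-local clause over a database of arity at most $a'$ accepts all unit vectors. Its head variables must be distinct, and each locale omits at least one of them. On the variables of that locale, the zero vector agrees with a unit vector. So the clause also accepts the zero vector.

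For (c), let $b=k+1$. Let $\mathit{or}_b$ be the table of all tuples $(y_1,\dots,y_b,y_1\vee\dots\vee y_b)$ of bits. Let $\mathit{any}_b$ be the table of all nonzero vectors in $\{0,1\}^b$. Feeding the outputs of $b$ literals $\mathit{or}_b$ into one literal $\mathit{any}_b$ gives a determinate clause of depth one for the disjunction of $b^2$ bits. It accepts the unit vectors and rejects zero. The database has arity $b+1$ and $b^2>k(b+1)$, so the argument for (b) applies. ■

### The Necessity of the Constraints

We now show that spread and dimension are the right restrictions for one-sided learning. A *shape* is a locale with its predicate symbols left blank and each variable marked as bound or free, taken up to renaming of variables. For a set $\mathcal G$ of shapes, $\mathrm{LANG}_d(\mathcal G)$ consists of the clauses with a prefix of depth at most $d$ and with all locales of shapes in $\mathcal G$.

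**Theorem 9** *Fix $d\ge0$ and $k\ge1$.*

*(a) For every set $\mathcal G$ of shapes, the following are equivalent:*

- *for every $a$, $\mathrm{LANG}_d(\mathcal G)$ has an efficient one-sided learner over the databases of dimension at most $a$;*
- *for every $b\ge1$, the shapes in $\mathcal G$ have bounded $b$-spread.*

*(b) Let $\mathcal{DB}$ be a family of databases over a fixed finite set of constants, closed under deletion of facts. The $(d,k)$-local clauses have an efficient one-sided learner over $\mathcal{DB}$ if and only if $\mathcal{DB}$ has bounded dimension.*

*(c) There is a sequence of databases and example lengths, with $n_b\to\infty$, on which the best possible mistake bound of a one-sided learner for $(d,k)$-local clauses is*

$$N^{(1+o(1))\,k\log^{d+1}n_b}.$$

*The algorithm of Theorem 1 attains this bound.*

**Proof:** The upper bounds in (a) and (b) follow from Theorem 1. All three lower bounds use the following standard observation. Systems of this kind are called non-redundant in work on constraint acquisition [Bessiere *et al.*, 2020].

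**Lemma 10** *Suppose that, over one database, there are targets $C_1,\dots,C_M$ and examples $e_1,\dots,e_M$ such that $C_i$ rejects $e_j$ exactly when $i=j$. Then every one-sided learner can be forced to make $M-1$ mistakes on $C_M$.*

**Proof of lemma:** Present $e_1,\dots,e_{M-1}$, all of which are positive for $C_M$. When $e_i$ arrives, the earlier labels are also consistent with $C_i$, which rejects $e_i$. A one-sided learner must therefore guess "−". ■

To obtain such targets, we show that any shape of large spread can express a long disjunction.

**Lemma 11** *Let $G$ be a shape with $b$-spread $u\ge1$ and with $u+v$ bound variables, and put $w=ub^d$. There is a database of dimension at most $b+1$ over $\{0,\dots,u\}$ with the following property.*

*Choose any $w$ head variables and $v$ further "padding" head variables. Then there is a body, consisting of a prefix of depth at most $d$ and one locale of shape $G$, that computes the disjunction of the $w$ variables on all 0/1 examples whose padding is zero.*

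*The database consists of $\mathit{or}_b$ and, for each literal of $G$, one table of at most $u2^b$ facts.*

**Proof of lemma:** Let $S=\{Y_1,\dots,Y_u\}$ be a set of bound variables with at most $b$ members in each literal. Call a substitution *good* if, for some $i\in\{1,\dots,u\}$, it maps

- every free variable to $i$,
- $Y_i$ to 1 and the other members of $S$ into $\{0,1\}$, and
- every other bound variable to 0.

Give each literal $B$ of $G$ its own predicate, whose facts are the $B\theta$ with $\theta$ good. There are at most $u2^b$ such facts. The table has at most $b+1$ distinct nonconstant columns. A pseudo-cube cannot use a constant column or two identical columns, so the table has dimension at most $b+1$. The table $\mathit{or}_b$ has $2^b$ facts, and so has dimension at most $b$.

Bind $S$ to bits and the other bound variables to 0. If $Y_i=1$, then setting all free variables to $i$ satisfies the locale.

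Conversely, suppose the locale is satisfied. If it has free variables, then every literal contains one, and by connectedness they all have the same value $i$. A literal containing $Y_i$ then forces $Y_i=1$. If the locale has no free variables, it is a single literal containing all of $S$, and each of its facts sets some $Y_i$ to 1. So the locale computes $Y_1\vee\dots\vee Y_u$.

Now use the padding variables for the bound variables outside $S$. Make each $Y_i$ the root of a complete $b$-ary tree of $\mathit{or}_b$ literals of depth $d$, with the $w$ chosen variables as the leaves of these trees. For $d=0$, the $Y_i$ are the chosen variables themselves. ■

Apply Lemma 11 with $n$ head variables besides the padding. For each $w$-element set $T$ of these variables, let $C_T$ compute the disjunction over $T$. Let $e_T$ be 0 on $T$ and on the padding, and 1 elsewhere. Then $C_T$ rejects $e_{T'}$ exactly when $T=T'$. By Lemma 10, every one-sided learner can be forced to make

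$$\binom nw-1\tag{1}$$

mistakes.

To finish (a), suppose the $b$-spreads are unbounded for some $b$. An efficient learner for dimension $b+1$ has a polynomial mistake bound, say of degree $c$. Fix $G\in\mathcal G$ with $b$-spread above $c$, and let $n$ grow. The database and the target size stay fixed, while (1) grows at least as fast as a constant times $n^{c+1}$. This is a contradiction.

For (b) we use Natarajan's lemma [Natarajan, 1989]: if $Q\subseteq\Sigma^t$, and no projection of $Q$ onto $w$ coordinates contains a product of two-element sets, then $|Q|\le(tq^2)^{w}$. A pseudo-cube on $t$ coordinates has at least $2^t$ members, and here $q$ is fixed. So if the dimension is unbounded, then for every $w$ some table in the family has $w$ columns whose projection contains a product $\prod_{j=1}^w\{\alpha_j,\beta_j\}$ with $\alpha_j\ne\beta_j$.

Delete the facts of this table that project to $(\alpha_1,\dots,\alpha_w)$. Divide the head into $w$ blocks of $n$ variables each, and let $T$ select one variable from each block. The body of $C_T$ is a single literal, with the selected variables in the $w$ columns and distinct free variables elsewhere. In block $j$, the example $e_T$ has $\alpha_j$ at the selected position and $\beta_j$ at the others.

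Again $C_T$ rejects $e_{T'}$ exactly when $T=T'$. Lemma 10 forces $n^w-1$ mistakes with a fixed database and a one-literal target. Since $w$ is arbitrary, no polynomial bound holds.

For (c), let $G$ consist of $k$ literals that share one free variable and have $b$ bound variables each, all distinct. Then $u=kb$, $v=0$ and $w=kb^{d+1}$. Also $q=kb+1$ and $2^b\le n_b\le(k^2b+1)2^b$. Take $n_e=n=2^b$ and let $b\to\infty$. We have $N=n^{1+o(1)}$ and $\log n_b=(1+o(1))b$.

The bound (1) is at least $(n/w)^w-1=N^{(1-o(1))w}$. In the other direction, Theorem 1 with $a=\lfloor\log n_b\rfloor$ and $s=ka$ gives $p=N^{(1+o(1))w}$. ■

### Other Kinds of Learners

Theorem 9 does not cover learners with two-sided error. For those we give a reduction from learning *$w$-juntas*, the Boolean functions that depend on at most $w$ of their $n$ variables.

We use a theorem of Vardi [2026]. Assume that the decisional learning-with-errors (LWE) problem in dimension $m$ has no $2^{o(m)}$-time distinguisher, with the parameters of his Assumption 2.1. Then $\lfloor\log n\rfloor$-juntas cannot be pac-predicted in time $n^{o(\log n/(\log\log n)^2)}$.

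**Theorem 12** *Fix $d$ and $k$.*

*(a) Suppose the $(d,k)$-local clauses are pac-predictable over all databases in time $N^{o(\log^{d+1}N)}n_t^{O(1)}$. Then $w$-juntas, for $w=k\lfloor\log n\rfloor^{d+1}$, are pac-predictable in time $n^{o(w)}$.*

*(b) Under the LWE assumption above, the 1-local clauses are not pac-predictable over all databases in time $M^{o(\log M/(\log\log M)^2)}$, where $M=N+n_t$.*

**Proof:** Use the database from the proof of Theorem 9(c), with $b=\lfloor\log n\rfloor$. It can be built in time polynomial in $n$. Encode a Boolean vector by listing its $n$ bits and their complements, so that $N=n^{1+o(1)}$.

For large $n$, a $w$-junta is a conjunction of at most $2^w$ disjunctions, each over exactly $w$ of these $2n$ positions. Conjoin the corresponding bodies from Lemma 11, renaming their non-head variables apart. This gives an equivalent $(d,k)$-local clause with $n_t=O(w2^w)$ literals.

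Part (a) follows because $n_t^{O(1)}=2^{O(w)}=n^{o(w)}$. For $d=0$ and $k=1$ we have $M=n^{1+o(1)}$, so (b) follows from Vardi's theorem. ■

It remains to justify the change of hypothesis language. For long locales a justification is already known. Path-shaped clauses with one head variable have spread one, and unless NP = RP they cannot be pac-learned in polynomial time with clauses over the given predicates as hypotheses [ten Cate *et al.*, 2024]. Wide predicates create a similar obstacle.

**Theorem 13** *Fix $k\ge1$. Unless NP = RP, the $k$-local clauses are not pac-learnable in polynomial time over the databases of dimension at most one with constants $\{0,1\}$. A quasi-polynomial pac-learner would place NP in randomized quasi-polynomial time.*

**Proof:** We use the following gap version of set cover [Bellare *et al.*, 1993; Arora *et al.*, 1997]. The input is a list $F_1,\dots,F_n$ of subsets of a finite set $E$, and an integer $K\le n$. For each fixed $k$, it is NP-hard to distinguish these cases:

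- *yes:* at most $K$ of the sets form a partition of $E$;
- *no:* every cover of $E$ uses more than $kK$ sets.

After adding $K$ empty sets to the list, we may assume that in the first case exactly $K$ pairwise disjoint members cover $E$.

Let $DB$ be the table $\mathit{one}_K$. For each $y\in E$, form a positive example whose $i$-th entry is 1 if $y\in F_i$ and 0 otherwise. Let the zero vector be negative. In the *yes* case, these labels agree with the one-literal clause that applies $\mathit{one}_K$ to the positions of the partition.

Run the learner on the uniform distribution over these examples, with $\epsilon=1/(|E|+2)$ and $\delta=1/3$. Stop it if it exceeds its time bound for a one-literal target. For each head variable of the returned clause, choose one position at which it occurs in the head. Answer *yes* if the positions chosen for the head variables of some locale index a cover of $E$ by at most $kK$ sets. This never happens in the *no* case.

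In the *yes* case, with probability at least $2/3$ the returned clause is $k$-local and correct on all the examples. The zero vector matches every head, so some locale fails on it. That locale has at most $kK$ head variables. It succeeds on every positive example, so each positive example has a 1 in one of the chosen positions. These positions therefore index a cover, and we answer *yes*. ■

## Conclusions

The known algorithms for local and determinate clauses have the arity of the database in their exponent. We have shown that a smaller quantity, the dimension, can take its place, and that spread can take the place of locality. This gives polynomial-time learners for languages strictly more expressive than those of Cohen [1994]. It also gives quasi-polynomial learners for local and constant-depth determinate clauses with no restriction on the database.

For one-sided learners, the quasi-polynomial exponents are optimal, and bounded spread characterizes the sets of shapes that can be learned efficiently at every fixed dimension. For unrestricted predictors, the exponent for constant locality is optimal to within a factor of order $(\log\log N)^2$, under an exponential hardness assumption for LWE.

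Two questions remain open. First, Theorem 9(b) assumes a fixed set of constants. When the set of constants grows, a pseudo-cube need not contain a large product, and we do not know whether bounded dimension is still necessary. Second, over arbitrary databases our learner uses quasi-polynomially many examples. A learner with two-sided error might need only polynomially many while still running in quasi-polynomial time.
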